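\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\T{\mathbb T}
\newcommand\HH{\mathbb C^+}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\numberwithin{equation}{section}

\title[Sobolev norms along the Dyson equation]{Monotonicity and boundedness of Sobolev norms along the Dyson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A recent paper of Pesce \cite{Pesce} rests on the decay of the $\dot H^{1/2}$ norm along the Dyson equation. We ask which other Sobolev norms behave in this way, for probability initial data and without drift. We prove that there is an exponent $s_*$, strictly between $1/2$ and $3/4$, such that for $s>-1/2$ the $\dot H^s$ norm is non-increasing along every solution if and only if $s\le s_*$. We do not compute $s_*$. For $s_*<s<5/6$ the norm can grow, but only by a factor depending on $s$ alone, and $5/6$ is sharp. More generally, for $0<s<1$ and $1\le p<\infty$, the $W^{s,p}$ seminorm of every solution stays below a fixed multiple of its initial value if and only if $s-1/p<1/3$. The thresholds are the same on the circle, where for $-1/2<s<s_*$ we obtain exponential decay in $\dot H^s$ with prefactor one.
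\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

This paper concerns the Sobolev norms of solutions of the Dyson equation
\begin{equation}\label{eq:dyson}
\partial_tu+\partial_x(uH[u])=0\quad\text{in }(0,+\infty)\times\R,
\qquad H[u](x)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{u(a)}{x-a}\,da,
\end{equation}
started from a probability measure $u_0\in\mathcal P(\R)$.

The equation describes the spectrum of a large matrix Brownian motion, and it also serves as a model for dislocations \cite{BKM} and for fluids \cite{CC}. It has been studied as a gradient flow \cite{CFP} and by means of viscosity solutions \cite{BDLL,BLL}. Its solution is the free convolution of $u_0$ with a semicircle law. From this description Biane \cite{Biane} deduced that $u(t)$ is $C^{1/3}$ for $t>0$; see \cite{BWZ} for other freely infinitely divisible laws. Smooth data with a vacuum can lose their smoothness \cite{CC}, for instance through a cube root cusp when a gap in the support closes.

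Three Sobolev norms are known Lyapunov functionals of \eqref{eq:dyson}. The first is the logarithmic energy, a renormalized $\dot H^{-1/2}$ norm (see \cite[Section 2.4]{BLS} for a recent account). The second is the $L^2$ norm \cite{BKM}. The third is the $\dot H^{1/2}$ norm, since smooth solutions satisfy
\begin{equation}\label{eq:pesce}
\frac d{dt}\|u\|_{\dot H^{1/2}}^2=-\int_\R u\left((\partial_xu)^2+(\partial_xH[u])^2\right)dx .
\end{equation}
Pesce \cite[Lemma 2.2]{Pesce} derives \eqref{eq:pesce} from Cotlar's identity and uses it to give a PDE proof of $C^{1/3}$ regularity at almost every time. Related energy estimates appear in the fluid literature, see \cite{BG}. Pesce also looks for a monotone quantity of higher order, and finds that the time derivative of the natural candidate has no evident sign \cite[Remark 2.4]{Pesce}.

None of these three norms controls a modulus of continuity. This leads to our question: \emph{which Sobolev norms decrease along the Dyson equation, and which ones at least remain controlled by their initial value?} For $s>-1/2$ set
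\[
K(s)=\sup\left\{\frac{\|u(t)\|_{\dot H^s}}{\|u_0\|_{\dot H^s}}\ :\ t\ge0,\ u_0\in\mathcal P(\R),\ \|u_0\|_{\dot H^s}<\infty\right\}.
\]
We show that there is an exponent $s_*$ with $\frac12<s_*<\frac34$ such that
\begin{equation}\label{eq:main}
\begin{cases}
K(s)=1&\text{if }-\frac12<s\le s_*,\\
1<K(s)<\infty&\text{if }s_*<s<\frac56,\\
K(s)=\infty&\text{if }s\ge\frac56,
\end{cases}
\end{equation}
and that $K(s)$ is of exact order $(5-6s)^{-1/2}$ as $s\uparrow5/6$. The second threshold is the case $p=2$ of a result on the $W^{s,p}$ seminorms with $0<s<1$ and $1\le p<\infty$. Such a seminorm is controlled by a fixed multiple of its initial value exactly when $s-1/p$ is smaller than Biane's exponent $1/3$. These bounds are linear and uniform in time. They require no upper or lower bound on $u_0$, and no moment.

There are two natural guesses for $s_*$, and both turn out to be wrong. The first is $1/2$, because \eqref{eq:pesce} comes from an exact algebraic identity. The second is $3/4$. For this exponent the dissipation is invariant under the scaling that fixes the square root edge $\sqrt{x_+}$, which is formally a stationary solution. We do not determine the value of $s_*$, and our proofs give no numerical size for the two gaps. We also do not treat the equation with a drift.

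To our knowledge, neither monotonicity nor a bound of the above kind was known for any $\dot H^s$ norm with $s>1/2$. The last line of \eqref{eq:main}, on the other hand, is only a computation on the classical cusp.

We first write the dissipation of the $\dot H^s$ norm as a cubic form. We show that this form is coercive on nonnegative functions for $s$ slightly above $1/2$, and that it takes negative values for $s=3/4$. We then prove the uniform bounds, using Biane's conformal map and finite Blaschke products. The last section transfers the results to the circle and applies them to the long-time behaviour.

\section{Sobolev norms of solutions of the Dyson equation}

\subsection{Notation}\mbox{}

\noindent$\bullet$ The letters $c,C$ denote positive constants, which are universal unless we say otherwise. We write $A\asymp B$ if $cB\le A\le CB$. Points of the upper half-plane $\HH$ are written $z=x+iy$.

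\noindent$\bullet$ For a finite positive measure $u$ we set $\hat u(\xi)=\int e^{-ix\xi}u(dx)$ and
\[
\|u\|_{\dot H^s}^2=\frac1\pi\int_0^\infty\xi^{2s}|\hat u(\xi)|^2d\xi\in[0,+\infty].
\]
The Poisson semigroup $P_y$ is the Fourier multiplier $e^{-y|\xi|}$. A \emph{smooth density} is a nonnegative integrable function, of any mass, that belongs to $H^k(\R)$ for all $k$. The Stieltjes transform of $u$ is
\[
F(z)=\frac1\pi\int_\R\frac{u(da)}{a-z}=\frac i\pi\int_0^\infty\hat u(\xi)e^{iz\xi}d\xi,\qquad z\in\HH .
\]
It satisfies $\Im F(x+iy)=P_yu(x)$, so that $|F'|=|\nabla_{x,y}P_yu|$.

\noindent$\bullet$ For $0<s<1$, $1\le p<\infty$ and $u\in L^1\cap L^p$, we have the classical equivalence
\begin{equation}\label{eq:besov}
[u]_{s,p}^p:=\iint_{\R^2}\frac{|u(x)-u(x')|^p}{|x-x'|^{1+sp}}\,dx\,dx'\asymp\iint_{\HH}|F'|^py^{p(1-s)-1}dx\,dy .
\end{equation}
Moreover, if $\hat u_j=\tilde\chi(2^{-j}\cdot)\hat u$ for a fixed $\tilde\chi\in C_c^\infty(0,\infty)$, then
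\begin{equation}\label{eq:LP}
\sum_{j\in\mathbb Z}2^{jsp}\|u_j\|_{L^p}^p\le C[u]_{s,p}^p .
\end{equation}
See \cite[Chapter V, Section 5]{Stein} and \cite{Triebel}. We also have $[u]_{s,2}\asymp\|u\|_{\dot H^s}$. The constants in these three facts depend on $p$ and $s$, and are locally uniform in $s\in(0,1)$.

\noindent$\bullet$ By the solution of \eqref{eq:dyson} we mean the free convolution $u(t)$ of $u_0$ with the semicircle law of variance $t/\pi$. Testing the equation against $e^{-ix\xi}$ gives
\begin{equation}\label{eq:fourier}
\partial_t\hat u(t,\xi)=-\frac\xi{2\pi}\int_0^\xi\hat u(t,\zeta)\hat u(t,\xi-\zeta)\,d\zeta,\qquad\xi>0 .
\end{equation}
Let $F_t$ be the Stieltjes transform of $u(t)$. We use the following results of Biane \cite{Biane}. For $t>0$, $u(t)$ has a bounded density, the map $Z(z)=z-tF_0(z)$ is a conformal bijection from $\Omega=\{z\in\HH:\Im Z(z)>0\}$ onto $\HH$, and
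\begin{equation}\label{eq:biane}
F_t(Z(z))=F_0(z),\qquad z\in\Omega .
\end{equation}

\subsection{A priori estimates}

For a smooth density $u$ and a real symbol $M$ of polynomial growth, let
\[
T[M](u)=\frac1{\pi^2}\Re\int_0^\infty\!\!\int_0^\infty M(\xi,\zeta)\,\hat u(\xi)\hat u(\zeta)\overline{\hat u(\xi+\zeta)}\,d\xi\,d\zeta .
\]
The integral converges absolutely. For $s>-1/2$ we define the dissipation
\[
D_s(u)=T[(\xi+\zeta)^{2s+1}](u).
\]
Replacing $u$ by $P_yu$ multiplies the symbol by $e^{-2y(\xi+\zeta)}$. Hence, for $-1/2<s'<s$,
\begin{equation}\label{eq:order}
D_{s'}(u)=\frac{2^\alpha}{\Gamma(\alpha)}\int_0^\infty D_s(P_yu)\,y^{\alpha-1}dy,\qquad\alpha=2(s-s').
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $s>-1/2$. If $D_s\ge0$ on smooth densities, then $t\mapsto\|u(t)\|_{\dot H^s}$ is non-increasing on $[0,\infty)$ for every $u_0\in\mathcal P(\R)$. Otherwise there is a positive, real analytic, smooth density $u_0$ of mass one for which this function has a positive derivative at $t=0$.
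\end{lemma}

\begin{proof}
Let $u$ be a solution, let $y>0$, and put $w(t)=P_yu(t)$. The Stieltjes transform of $w(t)$ is $F_t(\cdot+iy)$. Applying \eqref{eq:biane} at $z+iy$, with $\Im z$ large, shows that $w$ is the solution started from $P_yu_0$. As $|\hat w|\le e^{-y|\xi|}$, each $w(t)$ is a smooth density, and \eqref{eq:fourier} gives
\[
\frac d{dt}\|w(t)\|_{\dot H^s}^2=-D_s(w(t)),\qquad t\ge0 .
\]
If $D_s\ge0$, we let $y\downarrow0$ and use monotone convergence. If $D_s(v)<0$ for a smooth density $v$, we may assume by homogeneity that $v$ has mass one. Then $D_s(P_yv)<0$ for small $y$, and we take $u_0=P_yv$.
\end{proof}

Let $\phi$ be a real function of polynomial growth. Expanding the square and ordering the two frequencies, we find
\begin{equation}\label{eq:square}
\int_\R u(x)\left|\frac1\pi\int_0^\infty\phi(\xi)\hat u(\xi)e^{ix\xi}d\xi\right|^2dx
=T\big[(\phi(\xi)+\phi(\zeta))\,\phi(\xi+\zeta)\big](u).
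\end{equation}
The choice $\phi(\xi)=\xi$ gives $D_{1/2}(u)=\int u|F'|^2dx$, which is \eqref{eq:pesce}.

To go above $1/2$ we compare $D_s$ with another integral of squares. In the next two lemmas,
\[
0<\eps\le\tfrac14,\qquad s=\tfrac{1+\eps}2,\qquad\gamma=2s+1=2+\eps,
\]
and we set
\[
Q_\eps(u)=c_\eps\int_0^\infty\!\!\int_\R u(x)\,|F'(x)-F'(x+iy)|^2\,dx\,\frac{dy}{y^{1+\eps}},
\qquad c_\eps=\frac{\eps}{(2-2^\eps)\Gamma(1-\eps)}\asymp\eps .
\]

\begin{lemma}\label{lem:remainder}
Every smooth density satisfies $|D_s(u)-Q_\eps(u)|\le C\eps\,[u]_{\gamma/3,3}^3$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:square} with $\phi(\xi)=\xi(1-e^{-y\xi})$ and integrate in $y$, using
\[
\int_0^\infty(1-e^{-y\xi})(1-e^{-y\xi'})\frac{dy}{y^{1+\eps}}=\frac{\Gamma(1-\eps)}\eps\left(\xi^\eps+\xi'^\eps-(\xi+\xi')^\eps\right).
\]
This gives $D_s-Q_\eps=T[M]$, where $M=(\xi+\zeta)^\gamma\rho(q)$, $q=\xi/(\xi+\zeta)$, and
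\[
\rho(q)=k(q)+k(1-q),\qquad k(q)=q\left(1-\frac{1+q^\eps-(1+q)^\eps}{2-2^\eps}\right).
\]
We claim that
\begin{equation}\label{eq:symbol}
|(q\partial_q)^n\rho(q)|\le C\eps\,q^{7/8}\qquad\text{for }0<q\le\tfrac45,\quad0\le n\le3 .
\end{equation}
The term $k(q)$ contributes at most $C\eps q(1+|\log q|)$, because $|q^\eps-1|\le\eps|\log q|$ and $q\partial_qq^\eps=\eps q^\eps$. The term $k(1-q)$ is a smooth function of $(\eps,q)\in[0,\frac14]\times[0,\frac45]$. It vanishes for $\eps=0$ and, by the choice of $c_\eps$, for $q=0$. It therefore contributes at most $C\eps q$, and \eqref{eq:symbol} follows.

We finish with a standard Littlewood--Paley argument. Take $\chi\in C_c^\infty(\frac12,2)$ with $\sum_j\chi(2^{-j}\cdot)=1$ on $(0,\infty)$, and define $u_j$ as in \eqref{eq:LP} with $\tilde\chi=1$ on $[\frac12,4]$. Put $M_{lj}=\chi(2^{-l}\xi)\chi(2^{-j}\zeta)M$. Since $M$ is symmetric, it suffices to consider $l\le j$.

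On the support of $M_{lj}$ we have $q\le\frac45$, $q\asymp2^{l-j}$ and $2^{-j}(\xi+\zeta)\in[\frac12,4]$. By \eqref{eq:symbol}, the function $M_{lj}(2^l\cdot,2^j\cdot)$, which is supported in a fixed square, has $C^3$ norm at most $C\eps2^{j\gamma}2^{7(l-j)/8}$. So $M_{lj}$ is the Fourier transform of a function $G_{lj}$ whose $L^1(\R^2)$ norm obeys the same bound. Now
\[
T[M_{lj}](u)=4\Re\iint G_{lj}(a,b)\int_\R u_l(x-a)\,u_j(x-b)\,\overline{u_j(x)}\,dx\,da\,db .
\]
With $n_j=2^{j\gamma/3}\|u_j\|_{L^3}$ and $\gamma/3\le3/4$, H\"older's inequality gives
\[
|T[M_{lj}](u)|\le C\eps\,2^{(l-j)/8}\,n_l\,n_j^2 .
\]
The sum over $l\le j$ is at most $C\eps\sum_jn_j^3$, and we conclude by \eqref{eq:LP}.
\end{proof}

Mironescu \cite{Mironescu} proved that $f\mapsto|f|^\theta$ maps $W^{1,p}$ into $W^{\theta,p/\theta}$ for $0<\theta<1<p<\infty$. For $f=u^{3/2}$, this says that the dissipation in \eqref{eq:pesce} controls $[u]_{2/3,3}^3$. The next proof uses a version of this estimate restricted to small scales. It is here that we need $u\ge0$.

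\begin{lemma}\label{lem:coercive}
Every smooth density satisfies $[u]_{\gamma/3,3}^3\le CQ_\eps(u)+C\eps\,[u]_{\gamma/3,3}^3$.
\end{lemma}

\begin{proof}
Fix $y>0$ and put $U=P_yu$ and $g=\sqrt u\,|u'-U'|$. Let $\mathcal M$ be the uncentered Hardy--Littlewood maximal operator.

Take $x,x'$ with $\delta:=u(x)-u(x')>0$, and let $h=|x-x'|$. Since $u\ge0$, we have $\delta\le u(x)$. Going from $x$ towards $x'$, stop at the first point where $u=u(x)-\delta/2$. Up to that point $u\ge u(x)/2$, so
\[
\frac\delta2\le h\sqrt{\frac2{u(x)}}\,\mathcal Mg(x)+h\,\mathcal M(U')(x).
\]
Combining the two bounds on $\delta$, we get
\[
\frac\delta h\le C\min\left(\frac{u(x)}h,\frac{\mathcal Mg(x)}{\sqrt{u(x)}}\right)+2\mathcal M(U')(x).
\]
The cube of the minimum has integral $\frac32(\mathcal Mg(x))^2$ over $h\in(0,\infty)$. By the symmetry in $x,x'$ and the maximal theorem in $L^2$ and $L^3$,
\[
\iint_{|x-x'|<y}\frac{|u(x)-u(x')|^3}{|x-x'|^3}\,dx\,dx'\le C\int_\R u\,|u'-U'|^2dx+Cy\int_\R|U'|^3dx .
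\]
We multiply by $\eps y^{-1-\eps}$ and integrate over $y>0$. The left side becomes $[u]_{\gamma/3,3}^3$. Since $u'(x)=\Im F'(x)$ and $U'(x)=\Im F'(x+iy)$, the right side is at most
\[
CQ_\eps(u)+C\eps\iint_{\HH}|F'|^3y^{-\eps}dx\,dy .
\]
The last integral is at most $C[u]^3_{\gamma/3,3}$ by \eqref{eq:besov}.
\end{proof}

In the opposite direction, we perturb a square root singularity by an oscillation that is periodic in $\log|x|$.

\begin{lemma}\label{lem:counter}
There is a smooth density $u$ with $D_{3/4}(u)<0$.
\end{lemma}

\begin{proof}
We have $D_{1/2}(P_yu)=\int(\Im F\,|F'|^2)(x+iy)\,dx$, and the derivative of this quantity in $y$ is $-2D_1(P_yu)$. Thus \eqref{eq:order} gives
\begin{equation}\label{eq:area}
\sqrt{2\pi}\,D_{3/4}(u)=\iint_{\HH}\mathcal L[F]\,dx\,dy,\qquad\mathcal L[F]:=-y^{-1/2}\,\partial_y\big(\Im F\,|F'|^2\big).
\end{equation}

\noindent$\bullet$ \emph{A model function.} Let $\omega=e^{i\pi/6}$, let $\tau>0$ satisfy $e^{\pi\tau}\le3/2$, and set
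\[
f(z)=z^{1/2}\left(\omega+\tfrac14z^{i\tau}\right),\qquad z=re^{i\theta},\quad r>0,\quad0\le\theta\le\pi .
\]
The argument of $\omega z^{1/2}$ lies in $[\pi/6,2\pi/3]$. Hence $\Im f\ge r^{1/2}/8$. Also $|f^{(k)}|\le C_kr^{1/2-k}$ for all $k$. Multiplying
\begin{align*}
ff'&=\tfrac12\left(\omega^2+\tfrac\omega2(1+i\tau)z^{i\tau}+\tfrac1{16}(1+2i\tau)z^{2i\tau}\right),\\
\overline{f'}&=\tfrac12r^{-1/2}e^{i\theta/2}\left(\bar\omega+\tfrac14(1-2i\tau)r^{-i\tau}e^{-\tau\theta}\right),
\end{align*}
we obtain $\Im f\,|f'|^2=\Im\sum_{n=-1}^2r^{-1/2+in\tau}g_n(\theta)$, with smooth functions $g_n$ and
\[
g_0(\theta)=\frac\omega4e^{i\theta/2}+\frac\omega{32}(1+i\tau)(1-2i\tau)\,e^{i(1/2+2i\tau)\theta}.
\]

We integrate $\mathcal L[f]$ over $\{1<r<R\}$. The terms with $n\ne0$ contain the factor $\int_1^Rr^{in\tau-1}dr$, so they stay bounded as $R\to\infty$. For $\nu\in\mathbb C$, the integral of $-y^{-1/2}\partial_y(r^{-1/2}e^{i\nu\theta})$ is $A(\nu)\log R$, where an integration by parts gives
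\[
A(\nu)=\int_0^\pi\frac{\frac12\sin\theta-i\nu\cos\theta}{\sqrt{\sin\theta}}\,e^{i\nu\theta}d\theta
=\left(\tfrac12-2\nu^2\right)\int_0^\pi\sqrt{\sin\theta}\;e^{i\nu\theta}d\theta .
\]
Thus $A(\frac12)=0$ and $A(\frac12+2i\tau)=-4i\tau e^{i\pi/4}A_0+O(\tau^2)$, with
\[
A_0=\int_0^\pi\sqrt{\sin\theta}\,\cos\left(\tfrac\theta2-\tfrac\pi4\right)d\theta>0 .
\]
It follows that, for fixed $\tau$ and $R\to\infty$,
\begin{equation}\label{eq:log}
\iint_{1<r<R}\mathcal L[f]=E(\tau)\log R+O(1),\qquad
E(\tau)=-\frac{A_0}8\cos\Big(\frac{5\pi}{12}\Big)\tau+O(\tau^2).
\end{equation}
We fix $\tau$ so small that $E(\tau)<0$.

\noindent$\bullet$ \emph{Truncation.} For $R\ge2$, define $h$ by $-1/h=-1/f+R^{-3/2}z$ and put $F_R(z)=h(z+i)$. We have $\Im(-1/h)\ge\Im f/|f|^2\ge cr^{-1/2}$. Consequently $R^{-3/2}r\le|1/h|+|1/f|\le C|1/h|$, and so $|1/h|\asymp r^{-1/2}+R^{-3/2}r$. Differentiating, and using $h-f=R^{-3/2}zfh$, we get
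\[
|h^{(k)}|\le C_kr^{1/2-k}\min\big(1,(R/r)^{3/2}\big),\qquad|(h-f)^{(k)}|\le C_kr^{1/2-k}(r/R)^{3/2}.
\]
The function $F_R$ maps $\HH$ into itself, and $zF_R(z)\to-R^{3/2}$ at infinity. By Nevanlinna's theorem it is the Stieltjes transform of a finite positive measure. By the bounds on $h$, this measure is the smooth density $u_R=\Im F_R|_\R$. For $k\le2$ we have
\begin{align*}
|F_R^{(k)}|&\le C&&\text{if }r\le1,\\
|F_R^{(k)}-f^{(k)}|&\le Cr^{1/2-k}\big(r^{-1}+(r/R)^{3/2}\big)&&\text{if }1\le r\le R,\\
|F_R^{(k)}|&\le Cr^{1/2-k}(R/r)^{3/2}&&\text{if }r\ge R .
\end{align*}
The expression $y^{1/2}\mathcal L[F]$ is cubic in $F,F',F''$, with three derivatives in each term, and $(\sin\theta)^{-1/2}$ is integrable. Hence $\iint_{\HH}\mathcal L[F_R]$ differs from the integral in \eqref{eq:log} by a quantity bounded in $R$. By \eqref{eq:area}, $D_{3/4}(u_R)<0$ for large $R$.
\end{proof}

\subsection{The norms that decrease}

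\begin{theorem}\label{thm:monotone}
There is $s_*\in(\frac12,\frac34)$ with the following properties.
\begin{enumerate}
\item If $-\frac12<s\le s_*$, then $\|u(t)\|_{\dot H^s}$ is non-increasing in $t\ge0$ for every $u_0\in\mathcal P(\R)$.
\item If $s>s_*$, there is a positive, real analytic $u_0\in\mathcal P(\R)$ for which this norm is finite and has a positive derivative at $t=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the set of $s>-1/2$ such that $D_s\ge0$ on smooth densities. It is closed in $(-1/2,\infty)$, because $D_s(u)$ is continuous in $s$. By \eqref{eq:order}, $s\in S$ implies $(-1/2,s]\subset S$. Lemmas \ref{lem:remainder} and \ref{lem:coercive} give
\[
D_{(1+\eps)/2}(u)\ge(c-C\eps)\,[u]^3_{(2+\eps)/3,3},
\]
so $S$ contains a number larger than $1/2$. By Lemma \ref{lem:counter}, $3/4\notin S$. Therefore $S=(-1/2,s_*]$ with $1/2<s_*<3/4$, and Lemma \ref{lem:criterion} applies.
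\end{proof}

\subsection{The norms that stay bounded}\label{sec:bounded}

Fix $t>0$ and put $\mu=\frac t\pi u_0$, $\Phi=tF_0$ and $m=\Im\Phi/y$. Then
\begin{equation}\label{eq:m}
\Phi'(z)=\int_\R\frac{\mu(da)}{(a-z)^2},\qquad m(z)=\int_\R\frac{\mu(da)}{|a-z|^2},\qquad Z'=1-\Phi',\qquad\Im Z=y(1-m).
\end{equation}
In particular $\Omega=\{m<1\}$. We record that
\begin{equation}\label{eq:basic}
y\partial_xm=\Im\Phi',\qquad y\partial_ym=\Re\Phi'-m,\qquad|\Phi'|\le m,
\end{equation}
so that $1-m\le|Z'|\le2$ on $\Omega$.

The function $m$ is strictly decreasing in $y$. It is also a convex function of the pair $(x,x^2+y^2)$, since $|a-z|^2$ is affine in this pair. This is a half-plane counterpart of the hyperbolic convexity theorems of Solynin and of Efraimidis and Gumenyuk, see \cite{EG}.

For $0<s<1$ and $1\le p<\infty$ we write
\[
\kappa=p(1-s)>0,\qquad\beta=3\kappa-2p+3=3p\left(\tfrac13+\tfrac1p-s\right).
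\]
Changing variables by $Z$ and using \eqref{eq:biane}, we obtain
\begin{equation}\label{eq:change}
t^p\iint_{\HH}|F_t'|^py^{\kappa-1}=\iint_\Omega|\Phi'|^p\,W,\qquad W:=|Z'|^{2-p}\big(y(1-m)\big)^{\kappa-1}.
\end{equation}
We must compare the right side with $\iint_{\HH}|\Phi'|^py^{\kappa-1}$. The main step is to show that $Z'$ cannot be small at many separated points. Let $\mathcal B(x_0,\ell)$ denote the box $[x_0-\ell,x_0+\ell]\times(0,\ell]$.

\begin{lemma}\label{lem:blaschke}
Assume $m(i)\le1/40$. Let $r>0$, and let $z_j=x_j+iy_j$, $1\le j\le N$, be points of $\Omega\cap\mathcal B(0,1)$ with $r\le y_j\le2r$ and $x_{j+1}-x_j\ge r$. Then
\[
(Nr)^2\le C\max_j|Z'(z_j)| .
\]
\end{lemma}

\begin{proof}
Let $L=\sum_jy_j$ and $\lambda=\max_j|Z'(z_j)|\le2$. For real $a$, write
\[
B(a):=\prod_j\frac{a-\bar z_j}{a-z_j}=e^{i\psi(a)}=1+\sum_j\frac{\rho_j}{a-z_j},
\qquad w(a):=-\psi'(a)=\sum_j\frac{2y_j}{|a-z_j|^2}.
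\]
The residues satisfy
\[
|\rho_j|^2=4y_j^2\prod_{k\ne j}\left(1+\frac{4y_jy_k}{|z_j-z_k|^2}\right)\le4y_j^2\prod_{n\ne0}\left(1+\frac{16}{n^2}\right),
\]
so $\sum|\rho_j|\le CL$. At infinity, $\log B=2iL/a+2i\sum x_jy_j/a^2+O(a^{-3})$. Comparing expansions gives
\[
\sum_j\rho_j=2iL,\qquad\Re\sum_j\rho_jz_j=-2L^2 .
\]
Computing $\Im B'$ and $\Re\,(a(B-1))'$ from the two expressions for $B$, we find
\[
w\cos\psi=\Im\sum_j\frac{\rho_j}{(a-z_j)^2},\qquad
\cos\psi-1+aw\sin\psi=-\Re\sum_j\frac{\rho_jz_j}{(a-z_j)^2}.
\]
We integrate both identities against $\mu$. Since $\int(a-z_j)^{-2}\mu(da)=1-Z'(z_j)$, we get
\begin{equation}\label{eq:two}
\int w\cos\psi\,d\mu\ge2L-C\lambda L,\qquad\int aw\sin\psi\,d\mu\ge2L^2-C\lambda L .
\end{equation}

The points lie in $\Omega$, so $\int w\,d\mu=2\sum y_jm(z_j)\le2L$. The first inequality in \eqref{eq:two} then gives $\int w(1-\cos\psi)\,d\mu\le C\lambda L$. By $\sin^2\psi\le2(1-\cos\psi)$ and the Cauchy--Schwarz inequality,
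\[
\int_{|a|\le2}|a|\,w\,|\sin\psi|\,d\mu\le C\sqrt\lambda\,L .
\]
For $|a|>2$ we have $|a-z_j|\ge|a|/2$. Hence $w\le8L/a^2$ and
\[
|\sin\psi|\le|B-1|\le\sum_j\frac{2y_j}{|a-z_j|}\le\frac{4L}{|a|}.
\]
Therefore
\[
\int_{|a|>2}|a|\,w\,|\sin\psi|\,d\mu\le32L^2\int_{|a|>2}\frac{\mu(da)}{a^2}\le40L^2m(i)\le L^2 .
\]
The second inequality in \eqref{eq:two} now yields $L^2\le C\sqrt\lambda\,L$. Since $L\ge Nr$, the lemma follows.
\end{proof}

In the rest of this subsection, constants may depend on $p$ and $s$, locally uniformly in $s\in(0,1)$.

\begin{lemma}\label{lem:box}
If $\beta>0$ and $m(x_0+i\ell)\le1/40$, then
\[
\iint_{\Omega\cap\mathcal B(x_0,\ell)}W\le C(1+\beta^{-1})\,\ell^{\kappa+1}.
\]
\end{lemma}

\begin{proof}
Replacing $\mu$ by $\ell^{-2}\mu(x_0+\ell\,\cdot)$, we may assume $x_0=0$ and $\ell=1$. For $r,\sigma,\lambda\in\{1,\frac12,\frac14,\dots\}$, let $E$ be the set of points of $\Omega\cap\mathcal B(0,1)$ at which
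\[
r<y\le2r,\qquad\sigma<1-m\le2\sigma,\qquad\lambda<|Z'|\le2\lambda .
\]
These sets cover $\Omega\cap\mathcal B(0,1)$. If $E$ is not empty, then $\sigma\le2\lambda$, and $r\le C\sqrt\lambda$ by Lemma \ref{lem:blaschke} with $N=1$.

Cut the strip $\{r<y\le2r\}$ into consecutive squares of side $r$. Applying Lemma \ref{lem:blaschke} to the even and to the odd squares, we see that at most $C\sqrt\lambda/r$ squares meet $E$. We claim that each square $S$ satisfies
\begin{equation}\label{eq:onesquare}
|E\cap S|\le Cr^2\sigma/\lambda .
\end{equation}
This is trivial if $\lambda\le4\sigma$. If $\lambda>4\sigma$, then on $E$ we have, by \eqref{eq:basic},
\[
y|\nabla m|=|\Phi'-m|\ge|Z'|-(1-m)\ge\lambda/2 .
\]
So it suffices to prove $\iint_{E\cap S}|\nabla m|\le Cr\sigma$. After a translation and a dilation, $S=[0,1]\times[1,2]$ and $r=1$. On this square the map $(x,y)\mapsto(x,x^2+y^2)$ is bi-Lipschitz. In the new variables $m$ is convex, so on each line it has at most two intervals of monotonicity. On a line parallel to an axis, the modulus of the derivative of $m$ along the line therefore has integral at most $2\sigma$ over $\{\sigma<1-m\le2\sigma\}$. Fubini's theorem gives the required bound, and \eqref{eq:onesquare} follows.

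We conclude that $|E|\le Cr\sigma\lambda^{-1/2}$. Summing over the dyadic parameters,
\[
\iint_{\Omega\cap\mathcal B(0,1)}W\le C\sum_\lambda\lambda^{3/2-p}\sum_{r\le C\sqrt\lambda}\ \sum_{\sigma\le2\lambda}(r\sigma)^\kappa\le C\sum_\lambda\lambda^{\beta/2}\le C(1+\beta^{-1}).\qedhere
\]
\end{proof}

The bound of Lemma \ref{lem:box} does not involve the seminorm of $u_0$. To obtain a linear estimate, we use it only on boxes where $u_0$ already carries a comparable part of its seminorm.

\begin{theorem}\label{thm:bounded}
Let $0<s<1$ and $1\le p<\infty$.
\begin{enumerate}
\item If $s-\frac1p<\frac13$, there is a constant $C_{s,p}$ such that
\[
[u(t)]_{s,p}\le C_{s,p}\,[u_0]_{s,p}\qquad\text{for all }t\ge0\text{ and all }u_0\in\mathcal P(\R)\cap W^{s,p}(\R).
\]
\item If $s-\frac1p\ge\frac13$, there are $u_0\in\mathcal P(\R)\cap C_c^\infty(\R)$ and $t>0$ with $[u(t)]_{s,p}=\infty$.
\end{enumerate}
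\end{theorem}

\begin{proof}
For (1), by \eqref{eq:besov} and \eqref{eq:change}, it is enough to show that for $\beta>0$
\begin{equation}\label{eq:goal}
\iint_\Omega|\Phi'|^pW\le C(1+\beta^{-1})\,\mathcal E,\qquad\mathcal E:=\iint_{\HH}|\Phi'|^py^{\kappa-1}.
\end{equation}
On $\{m\le1/2\}$, both $|Z'|$ and $1-m$ are of order one. This region contributes at most $C\mathcal E$.

Let $X$ be the set of $x\in\R$ such that $m(x+iy)>1/2$ for some $y>0$. For $x\in X$ define $0\le b(x)<\ell(x)$ by
\[
b(x)=\inf\{y>0:m(x+iy)<1\},\qquad m(x+i\ell(x))=1/40 .
\]
The function $\ell$ is bounded, since $m\le\mu(\R)/y^2$. The rest of $\Omega$ is covered by the segments $\{x\}\times(b(x),\ell(x))$, $x\in X$. We set $\delta=40^{-2}$ and distinguish two kinds of segments.

\noindent$\bullet$ \emph{Segments with $b\ge\delta\ell$.} Here $m(x+ib)=1$ and $y\asymp\ell$ on the segment. Lemma \ref{lem:blaschke} with $N=1$, rescaled to $\mathcal B(x,\ell)$, gives $|Z'|\ge c(y/\ell)^2\ge c$. As $m$ is convex in $y^2$,
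\[
1-m(x+iy)\ge\frac{39}{40}\,\frac{y^2-b^2}{\ell^2-b^2}\ge c\,\frac{y-b}\ell .
\]
Since $\kappa>0$ and $1-m\le1$, it follows that $\int_b^\ell W\,dy\le C\ell^\kappa$. We bound $|\Phi'(x+iy)|^p$ by its mean over the disc of radius $y/2$ around $x+iy$, and obtain
\[
\int_b^\ell|\Phi'|^pW\,dy\le C\iint_{|x'-x|<y'<2\ell(x)}|\Phi'(x'+iy')|^p\,y'^{\,\kappa-2}\,dx'dy' .
\]
After integration in $x$, these segments contribute at most $C\mathcal E$.

\noindent$\bullet$ \emph{Segments with $b<\delta\ell$.} We claim that $|\Phi'(x+iy)|\ge1/80$ for some $y\in[\delta\ell,\ell]$. If not, then $|\Phi'|<m/2$ on this range, and \eqref{eq:basic} gives $y\partial_y\log m<-1/2$. This implies $m(x+i\delta\ell)>\delta^{-1/2}/40=1$, which contradicts $b<\delta\ell$.

The mean value inequality at the point given by the claim yields
\begin{equation}\label{eq:pay}
\ell(x)^{\kappa+1}\le C\iint_{I_x\times(0,\infty)}|\Phi'|^py^{\kappa-1},\qquad I_x=(x-\ell(x),x+\ell(x)).
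\end{equation}
By Vitali's covering lemma there is a countable disjoint subfamily $(I_{x_k})$ such that each $I_x$ lies in the fivefold enlargement of some $I_{x_k}$. The boxes $\mathcal B(x_k,5\ell(x_k))$ then cover all the segments of this kind, and Lemma \ref{lem:box} applies to each box. Since $|\Phi'|\le1$ on $\Omega$, these segments contribute at most
\[
C(1+\beta^{-1})\sum_k\ell(x_k)^{\kappa+1}\le C(1+\beta^{-1})\,\mathcal E,
\]
by \eqref{eq:pay} and disjointness. This proves \eqref{eq:goal}.

For (2) we use the classical example of a closing gap. Let $u_0\in\mathcal P(\R)\cap C_c^\infty(\R)$ be even and vanish near $0$. Choose $t$ so that $\int a^{-2}\mu(da)=1$. Near $0$,
\begin{equation}\label{eq:cusp}
Z(z)=-z^3\int a^{-4}\mu(da)+O(z^5).
\end{equation}
For $r_0$ small, on the sector $\{|\arg z-\pi/2|<\pi/12,\ |z|<r_0\}$ we have $\Im Z\asymp|z|^3$, $|Z'|\asymp|z|^2$ and $|\Phi'|\asymp1$, with constants depending on $u_0$. Hence
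\begin{equation}\label{eq:lower}
\iint_\Omega|\Phi'|^pW\ge c\int_0^{r_0}r^{\beta-1}dr,
\end{equation}
which is infinite when $\beta\le0$.
\end{proof}

\begin{corollary}\label{cor:K}
The three statements in \eqref{eq:main} hold, and $K(s)\asymp(5-6s)^{-1/2}$ uniformly for $\frac12\le s<\frac56$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:monotone} shows that $K(s)=1$ exactly when $s\le s_*$. For $p=2$ we have $\beta=5-6s$, so \eqref{eq:goal} and \eqref{eq:lower} give the two-sided bound. In the example above, $u(t)$ belongs to $L^2$ and not to $H^{5/6}$. Its $\dot H^s$ norm is therefore infinite for every $s\ge5/6$.
\end{proof}

\begin{remark}
By \eqref{eq:biane} and \eqref{eq:cusp}, the same example has $u(t,x)\asymp|x|^{1/3}$ near $0$, so $u(t)^{3/2}\notin H^1$. The quantity $\|u^{3/2}\|_{\dot H^1}$ of \cite[Remark 2.4]{Pesce} can thus become infinite from smooth data.
\end{remark}

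\section{Application to the periodic Dyson equation}

We now consider \eqref{eq:dyson} on $\T=\R/2\pi\mathbb Z$, with the periodic Hilbert transform and $u_0\in\mathcal P(\T)$; see \cite{CL} and \cite[Section 3]{Pesce}. We write
\[
\hat u(n)=\int_\T e^{-inx}u(dx),\qquad\|u\|^2_{\dot H^s(\T)}=\frac1\pi\sum_{n\ge1}n^{2s}|\hat u(n)|^2 .
\]
With $e_0=\frac12$ and $e_n=1$ for $n\ge1$, the equation reads
\begin{equation}\label{eq:fourierT}
\partial_t\hat u(n)=-\frac n{2\pi}\sum_{j=0}^ne_je_{n-j}\,\hat u(j)\hat u(n-j),\qquad n\ge1 .
\end{equation}
This system is triangular, so it determines the solution. The seminorm $[u]_{s,p}$ is now defined with the distance of $\T$.

\begin{proposition}\label{prop:periodic}
Theorems \ref{thm:monotone} and \ref{thm:bounded} hold on $\T$, with the same exponent $s_*$.
\end{proposition}

\begin{proof}
$\bullet$ The system \eqref{eq:fourierT} is preserved by $P_y$. So Lemma \ref{lem:criterion} and formula \eqref{eq:order} hold on $\T$, with the same proofs, for
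\[
D_s^\T(u)=\frac1{\pi^2}\Re\sum_{j,k\ge0}e_je_k\,(j+k)^{2s+1}\hat u(j)\hat u(k)\overline{\hat u(j+k)} .
\]
It remains to see that $D_s^\T$ and $D_s$ are nonnegative for the same $s>-1/2$. By symmetry in the three frequencies,
\[
D_s(u)=\frac1{6\pi^2}\iint_{\R^2}\max(|\xi|,|\zeta|,|\xi+\zeta|)^{2s+1}\,\hat u(\xi)\hat u(\zeta)\hat u(-\xi-\zeta)\,d\xi\,d\zeta,
\]
and $D_s^\T$ is the same expression with a sum over $\mathbb Z^2$. The symbol is continuous, which allows the usual transference argument.

Let $u\ge0$ be a trigonometric polynomial, and let $\varphi\ge0$ be a nonzero Schwartz function with compactly supported Fourier transform. Then
\[
\lim_{N\to\infty}N^{-1}D_s\big(u\,\varphi(\cdot/N)\big)=\frac1{2\pi}D_s^\T(u)\int_\R\varphi^3 .
\]
Approximating by Fej\'er means, we deduce that $D_s\ge0$ implies $D_s^\T\ge0$ on smooth nonnegative functions.

Conversely, let $u=P_yv$ with $v$ a smooth density on $\R$. The periodization $u^N$ of $Nu(N\cdot)$ has Fourier coefficients $\hat u(n/N)$. By convergence of Riemann sums, $N^{-2s-3}D_s^\T(u^N)\to D_s(u)$. Letting $y\downarrow0$, we see that $D_s^\T\ge0$ implies $D_s\ge0$.

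\noindent$\bullet$ Put $F_t(z)=\frac i\pi\sum_{n\ge0}e_n\hat u(t,n)e^{inz}$, and let $\mu$ be the periodic extension of $\frac t\pi u_0$ to $\R$. Then \eqref{eq:m} holds, and so does \eqref{eq:besov} with $x$ restricted to one period.

We use the following inversion theorem \cite[Section 4]{BB}: an analytic function $Z$ on $\HH$ with $\Im Z\le\Im z$ and $Z(iy)/(iy)\to1$ as $y\to\infty$ maps $\{\Im Z>0\}$ conformally onto $\HH$. It applies to $Z=z-tF_0$. The function $F_0\circ Z^{-1}$ is periodic, tends to $i/2\pi$ as $y\to\infty$, and solves $\partial_tF=FF'$. Its coefficients therefore solve \eqref{eq:fourierT}, which proves \eqref{eq:biane}.

The proofs of Lemmas \ref{lem:blaschke} and \ref{lem:box} only need $\int(1+a^2)^{-1}\mu(da)<\infty$, and $\ell$ is still bounded. So the proof of \eqref{eq:goal} bounds the left side over $\{|x|\le N\}$ by the right side over $\{|x|\le N+2\sup\ell\}$. We divide by $N$ and let $N\to\infty$. The example \eqref{eq:cusp} is unchanged.
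\end{proof}

Below $s_*$, monotonicity improves to exponential decay. The decay starts at $t=0$, even if $u_0$ vanishes on most of the circle.

\begin{corollary}
Let $-\frac12<s<s_*$ and $\alpha=2(s_*-s)$. For every $u_0\in\mathcal P(\T)$ and $t\ge0$,
\[
\|u(t)\|_{\dot H^s(\T)}\le e^{-c_st}\|u_0\|_{\dot H^s(\T)},\qquad
c_s=\frac1{2\pi\Gamma(\alpha)}\int_0^\infty\tanh(y/4)\,y^{\alpha-1}e^{-y}dy>0 .
\]
In particular, if $\frac12<s<s_*$, then $\|u(t)-\frac1{2\pi}\|_{L^\infty}\le C_se^{-c_st}\|u_0\|_{\dot H^s(\T)}$.
\end{corollary}

\begin{proof}
Let $u$ be a smooth probability density on $\T$. The Poisson kernel of the circle is bounded below by $a_y=\tanh(y/2)/2\pi$, so $P_yu-a_y\ge0$. Separating the terms with $j=0$ or $k=0$ in $D^\T_{s_*}$, and using $D^\T_{s_*}\ge0$, we find
\[
D^\T_{s_*}(P_yu)=D^\T_{s_*}(P_yu-a_y)+2a_y\|P_yu\|^2_{\dot H^{s_*+1/2}(\T)}\ge2a_y\|P_yu\|^2_{\dot H^{s_*+1/2}(\T)} .
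\]
We insert this in \eqref{eq:order} and rescale $y$ by $2n$ in the $n$-th term:
\[
D_s^\T(u)\ge\frac1{\pi^2\Gamma(\alpha)}\sum_{n\ge1}n^{2s}|\hat u(n)|^2\int_0^\infty n\tanh\Big(\frac y{4n}\Big)y^{\alpha-1}e^{-y}dy .
\]
By concavity, $n\tanh(y/4n)\ge\tanh(y/4)$. Hence $D_s^\T(u)\ge2c_s\|u\|^2_{\dot H^s(\T)}$. We apply Gr\"onwall's lemma to $P_yu(t)$ and let $y\downarrow0$, as in Lemma \ref{lem:criterion}. The last assertion follows from the Sobolev embedding.
\end{proof}

For data in $H^s(\T)$ with $s>1/2$, this recovers the uniform convergence of \cite[Corollary 3.2]{Pesce}, with a rate, from a single energy inequality.

\begin{thebibliography}{99}

\bibitem{BG} H. Bae and R. Granero-Belinch\'on, \emph{Global existence for some transport equations with nonlocal velocity}, Adv. Math. 269 (2015), 197--219.

\bibitem{BB} S. T. Belinschi and H. Bercovici, \emph{Partially defined semigroups relative to multiplicative free convolution}, Int. Math. Res. Not. (2005), no.~2, 65--101.

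\bibitem{BWZ} H. Bercovici, J.-C. Wang and P. Zhong, \emph{Superconvergence and regularity of densities in free probability}, arXiv:2010.01248.

\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices}, J. Math. Pures Appl. 164 (2022), 27--56.

\bibitem{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices: part II}, J. Math. Pures Appl. 192 (2024).

\bibitem{BLS} C. Bertucci, P.-L. Lions and P. E. Souganidis, \emph{Optimal control of the Dyson equation}, arXiv:2610.06460.

\bibitem{Biane} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46 (1997), 705--718.

\bibitem{BKM} P. Biler, G. Karch and R. Monneau, \emph{Nonlinear diffusion of dislocation density and self-similar solutions}, Comm. Math. Phys. 294 (2010), 145--168.

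\bibitem{CFP} J. A. Carrillo, L. C. F. Ferreira and J. C. Precioso, \emph{A mass-transportation approach to a one dimensional fluid mechanics model with nonlocal velocity}, Adv. Math. 231 (2012), 306--327.

\bibitem{CC} A. Castro and D. C\'ordoba, \emph{Global existence, singularities and ill-posedness for a nonlocal flux}, Adv. Math. 219 (2008), 1916--1936.

\bibitem{CL} E. C\'epa and D. L\'epingle, \emph{Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited}, ESAIM Probab. Stat. 5 (2001), 203--224.

\bibitem{EG} I. Efraimidis and P. Gumenyuk, \emph{Hyperbolic convexity of holomorphic level sets}, arXiv:2411.10222.

\bibitem{Mironescu} P. Mironescu, \emph{Superposition with subunitary powers in Sobolev spaces}, C. R. Math. Acad. Sci. Paris 353 (2015), 483--487.

\bibitem{Pesce} V. Pesce, \emph{Regularity of solutions of the Dyson equation and applications}, arXiv:2605.26968.

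\bibitem{Stein} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.

\bibitem{Triebel} H. Triebel, \emph{Theory of function spaces}, Birkh\"auser, 1983.

\end{thebibliography}

\end{document}
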